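# Exact Convergence Rates and Optimal Logarithmic Regret of On-Policy LSPI for Continuous State and Action-Space MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze an online, on-policy least-squares policy iteration (LSPI) algorithm that improves its policy after every transition. Ma & Powell (2010) obtain convergence in the mean, without a rate, when every policy is ergodic and has a value function that is linear in known basis functions. We prove almost sure convergence when only the optimal value function lies in a smooth parametric family, linear or not, and only optimal behavior identifies the parameter. Under local regularity conditions we prove a central limit theorem, an exact law of the iterated logarithm, and almost sure convergence of the regret divided by $\log T$ to an explicit constant. A matching almost sure lower bound, valid for all algorithms, shows that the covariance and the regret constant are optimal.

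## 1 Introduction

A discounted Markov decision process (MDP) is solved once we have the solution of Bellman's equation. Written around the post-decision state $y=S(x,u)$, the equation reads

$$J^*(x)=\max_{u\in\mathcal U(x)}\{C(x,u)+\gamma V^*(S(x,u))\},\qquad V^*(y)=\int J^*(x')\,P(dx'|y).\tag{1}$$

The maximization contains no expectation. This suits storage and resource allocation problems, where $u$ is a continuous vector and $P$ is unknown. One replaces $V^*$ by an approximation $V_\theta$ and learns $\theta$ while operating the system.

The main result of Ma & Powell (2010, theorem 3 and corollary 6.1) is that on-policy LSPI converges in the mean in this setting. It requires every stationary policy to have a linear value function and a positive Harris chain that excites all the basis functions. The evaluation runs must be long enough, but their lengths are not specified. Neither the speed nor the cost of learning is addressed.

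This paper restricts those assumptions to optimal policies, and it determines the speed and the cost exactly. Suppose that $V^*=V_{\theta^*}$, and let $\phi=\nabla_\theta V_{\theta^*}$. Let $\mu$ be the invariant law of the post-decision state under the optimal policy, and let $x',y'$ be the states that follow $y$ under that policy. Put

$$D(y)=\phi(y)-\gamma\,\mathbb E[\phi(y')|y],\qquad \sigma^2(y)=\operatorname{Var}(J^*(x')|y),\qquad \mathcal I=\mu\big(DD^\top/\sigma^2\big).\tag{2}$$

We prove four results about the estimates $\theta_t$ and the regret $R_T$.

1. $\|V_{\theta_t}-V^*\|_\infty\to0$ almost surely and in the mean, under hypotheses strictly weaker than those of Ma & Powell (theorem 1).
2. Suppose that the optimal policy has no ties and is irreducible, and that $\sigma^2>0$. Then $\sqrt t(\theta_t-\theta^*)\Rightarrow N(0,\mathcal I^{-1})$, and the corresponding law of the iterated logarithm holds (theorem 2).
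3. Suppose also that nearby greedy policies are regular and that their expected loss has a curvature matrix $G(y)$. Then (theorem 3)
$$\frac{R_T}{\log T}\longrightarrow c^*=\tfrac12\operatorname{tr}\big(\mu(G)\,\mathcal I^{-1}\big)\quad\text{almost surely.}\tag{3}$$
4. In a smooth family of problems through the given one, no algorithm improves locally on $c^*$, and no algorithm with $O(\sqrt T)$ regret improves on $\mathcal I^{-1}$, except on a Lebesgue null set (theorem 4).

The algorithm follows one trajectory and never draws a decision at random. In all but $o(\log T)$ of the first $T$ periods it is greedy for its current least squares estimate. It pools the data of all past policies in one regression, and the resulting bias is controlled by the regret. Since $V_\theta$ may be nonlinear in $\theta$, the results also answer the smooth, identifiable parametric case of the question with which Ma & Powell conclude.

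Section 2 reviews earlier work, and section 3 gives the assumptions and the algorithm. Sections 4 to 7 prove the four results in order. Section 8 concludes.

## 2 Literature Review

Convergence results differ in what the approximation must represent, how the data are collected and what is concluded. Figure 1 compares some of them. It marks actions as discrete or continuous (D/C), approximations as linear or nonlinear (L/NL), and data as on-policy, off-policy or episodic (On/Off/Ep).

| | Represented | Action | Data | Conclusion |
|---|---|---|---|---|
| Ma & Powell (2010) | all policy values, L | C | On | mean convergence |
| Ueno et al. (2011) | one fixed policy | none | On | efficient evaluation |
| Lazaric et al. (2012) | greedy policy values, L | D | On | finite-sample bound |
| Devraj & Meyn (2017) | look-up table | D | Off | optimal covariance |
| Xie & Jiang (2021) | optimal value, L/NL | D | Off | finite-sample bound |
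| He et al. (2021) | transition model, L | D | Ep | logarithmic regret with a gap |
| Weisz et al. (2023) | all policy values, L | D | Ep | polynomial sample size |
| This paper | optimal value, L/NL | C | On | exact rates and regret, lower bound |

Figure 1: Some convergence results for value function approximation

### 2.1 Convergence of approximate policy iteration

LSPI is due to Lagoudakis & Parr (2003) and builds on the instrumental variable estimator of Bradtke & Barto (1996). Buşoniu et al. (2010) study empirically an online version that keeps its data across policy changes. Lazaric et al. (2012) give finite-sample bounds under mixing and coverage conditions on the policies generated. Perkins & Precup (2002) and Zou et al. (2019) need a policy improvement map with a small Lipschitz constant.

Weisz et al. (2023), Mhammedi (2024) and, for deterministic transitions, Ke et al. (2026) remove ergodicity in episodic problems, but keep linearity for all policies. When only the optimal value function is linear, Weisz et al. (2021) show that the worst-case sample size is exponential in the number of basis functions.

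### 2.2 Efficiency and logarithmic regret

Optimal instruments for conditional moment equations go back to Chamberlain (1987) and Newey (1990). Ueno et al. (2011) derive the instrument $D/\sigma^2$ for evaluating a fixed policy. Devraj & Meyn (2017) optimize the asymptotic covariance of Q-learning under a fixed sampling policy.

He et al. (2021) obtain logarithmic regret for linear transition models with a positive gap between optimal and suboptimal actions. Such a gap is normally absent when actions are continuous. Papini et al. (2021) obtain constant regret by adding an excitation condition on the optimal policy. Hu et al. (2021) and Wang et al. (2026) give fast rates for the loss of a learned policy. Duan & Wainwright (2024) derive regret of order $\log T$ in continuous finite-horizon problems from stability and curvature conditions.

### 2.3 Discussion of related works

The closest predecessors of (3) are the order bound of Duan & Wainwright (2024) and the logarithm laws for self-tuning regulators (Lai (1986), Guo (1995)). The latter give exact constants, but for linear systems. Graves & Lai (1997) give exact constants for parametric transition models, where regret is the cost of testing inferior control laws. Here $P$ is nonparametric, and regret comes from local estimation error. We know of no earlier exact regret constant, with a matching lower bound, when only the optimal value function is parametrized.

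Several ingredients are borrowed:

- The pooled regression is that of Buşoniu et al. (2010), and the instrument is that of Ueno et al. (2011).
- Lemma 5.1(b) reflects the view of policy iteration as Newton's method (Puterman & Brumelle (1979)).
- Sparse testing periods are classical (Fox & Rolph (1973)), and Xie & Jiang (2021) compare candidate value functions in pairs.
- Lemma 6.2 is a weighted form of the quadratic strong law (Wei (1987), Bercu (2004)).
- Lower bounds for almost every parameter follow the pattern of Rissanen (1986) and Barron & Hengartner (1998).

## 3 Preliminaries and the algorithm

### 3.1 Markov decision processes

At time $t=1,2,\dots$ we observe $x_t\in\mathcal X$, choose $u_t\in\mathcal U(x_t)\subset\mathcal U$, receive $C(x_t,u_t)$ and move to $y_t=S(x_t,u_t)\in\mathcal Y$. Then $x_{t+1}$ is drawn from $P(\cdot|y_t)$. The state $x_1$ is fixed, $\gamma\in(0,1)$, and only $P$ is unknown.

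A *control* chooses $u_t$ measurably from $x_1,\dots,x_t$ and an independent random seed. These variables generate $\mathcal F_t$, and $\mathbb E_t$ is expectation given $\mathcal F_t$. We write $\mathcal Z$ for the set of feasible pairs $(x,u)$. In a function on $\mathcal Z$, $y$ stands for $S(x,u)$. We put $Pf(y)=\int f\,dP(\cdot|y)$.

**Assumption 1.** $\mathcal X,\mathcal U,\mathcal Y$ are compact metric spaces. The correspondence $\mathcal U(\cdot)$ is continuous with nonempty compact values. $C$ and $S$ are continuous, and $Pf$ is continuous whenever $f$ is.

Under this assumption (1) has a unique continuous solution, and an optimal stationary deterministic policy exists (Bertsekas & Shreve (1978)).

**Assumption 2.** $V_\theta(y)$ and its first two derivatives in $\theta\in\mathbb R^F$ are jointly continuous in $(\theta,y)$. Moreover $V^*=V_{\theta^*}$ for some $\theta^*$ in the interior of a known compact set $\Theta$.

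If $V_\theta=\phi^\top\theta$ with linearly independent basis functions, we take $\Theta=\{\theta:\|V_\theta\|_\infty\le1+\|C\|_\infty/(1-\gamma)\}$. In general, define

$$J_\theta(x)=\max_{u\in\mathcal U(x)}\{C(x,u)+\gamma V_\theta(y)\},\qquad g_\theta(x,u)=J_\theta(x)-C(x,u)-\gamma V_\theta(y).$$

Let $\pi_\theta(x)$ be a maximizer, Borel in $(\theta,x)$. The function $g_\theta$ is nonnegative and jointly continuous. Both $J_\theta$ and $g_\theta$ are Lipschitz in $\theta$ on bounded sets, uniformly in their other arguments.

With $g=g_{\theta^*}$ and $g_t=g(x_t,u_t)$, the *regret* is $R_T=\sum_{t\le T}g_t$. It measures lost contributions, because telescoping (1) gives

$$J^*(x_t)-\mathbb E_t\sum_{k\ge0}\gamma^kC(x_{t+k},u_{t+k})=\mathbb E_t\sum_{k\ge0}\gamma^kg_{t+k}.\tag{4}$$

The letter $K$ denotes deterministic constants that may change from line to line. In almost sure statements, the constant in $O(\cdot)$ may depend on the sample path.

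### 3.2 Steady states and regularity

A probability measure $m$ on $\mathcal Z$ is a *steady state* if $\int W(x)\,dm=\int PW(y)\,dm$ for every continuous $W$. It is *optimal* if also $\int g\,dm=0$.

**Assumption 3.** For every optimal steady state $m$, the matrix $\int\phi\phi^\top dm$ is nonsingular, and $\int|V_\theta-V^*|\,dm>0$ for all $\theta\in\Theta\setminus\{\theta^*\}$.

For linear approximations the second condition follows from the first.

The next two assumptions are needed only for rates. Call $\theta$ *regular* if both of the following hold:

- For every $y$ and $P(\cdot|y)$-almost every $x$, all maximizers in $J_\theta(x)$ give the same post-decision state.
- The post-decision chain under $\pi_\theta$ is $\psi$-irreducible.

A $\psi$-irreducible chain has at most one invariant probability measure (Meyn & Tweedie (1993), chapter 10).

**Assumption 4.** $\theta^*$ is regular, and $\sigma^2(y)>0$ for all $y$.

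**Assumption 5.** Every $\theta$ in some open neighborhood $\mathcal N$ of $\theta^*$ is regular. For every continuous $f$ on $\mathcal X$, the function $P(fJ_\theta)(y)$ has two derivatives in $\theta$, jointly continuous on $\mathcal N\times\mathcal Y$.

Differentiability is required only after integration, so $J_\theta$ itself may have kinks. For a sufficient condition, let $\mathcal U(x)=\mathcal U\subset\mathbb R^n$, and let $C+\gamma V_\theta\circ S$ have two jointly continuous derivatives in $(u,\theta)$. Suppose that its maximizer at $\theta^*$ is unique, interior and nondegenerate for each $x$. The implicit function theorem then gives both the differentiability and the absence of ties.

### 3.3 Martingale limit theorems

Let $N_T=\sum_{t<T}\zeta_t$, where $\zeta_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E_t\zeta_t^2<\infty$ and $\mathbb E_t\zeta_t=0$. Put $\langle N\rangle_T=\sum_{t<T}\mathbb E_t\zeta_t^2$. We use three standard facts (Hall & Heyde (1980), Stout (1970)).

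- **(M1)** Almost surely, $N_T=o(\langle N\rangle_T)+O(1)$.
- **(M2)** If $|\zeta_t|\le K$, then $\mathbb P(|N_T|>a)\le2e^{-a^2/(2K^2T)}$, and $N_T=O(\sqrt{T\log\log T})$ almost surely.
- **(M3)** If also $\langle N\rangle_T/T\to s^2$ almost surely for a constant $s>0$, then $N_T/\sqrt T\Rightarrow N(0,s^2)$, and $\limsup N_T/\sqrt{2T\log\log T}=s$ almost surely.

Since $g$ is bounded and nonnegative, (M1) gives, for every control,

$$R_T=(1+o(1))\sum_{t<T}\mathbb E_tg_{t+1}+O(1)\quad\text{almost surely.}\tag{5}$$

### 3.4 Algorithm details

Figure 2 gives the algorithm. For linear $V_\theta$, the response $\delta_i+d_i^\top\theta_i$ equals the observed contribution. Step 2 is then the usual least squares temporal difference update, except that it is never reinitialized.

> **Step 0:** Set $A_1=0$ and $b_1=0$. Choose $\theta_0\in\Theta$ and a closed ball $B\supset\Theta$. Do steps 1–4 for $t=1,2,\dots$
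>
> **Step 1:** If $t$ belongs to a check, take the decision that the check prescribes. Otherwise take $u_t=\pi_{\theta_{t-1}}(x_t)$.
>
> **Step 2:** If $t\ge2$, put $i=t-1$ and compute
> $$\delta_i=C(x_t,u_t)+\gamma V_{\theta_i}(y_t)-V_{\theta_i}(y_i),\qquad d_i=\nabla V_{\theta_i}(y_i)-\gamma\nabla V_{\theta_i}(y_t),$$
> $$A_t=A_i+z_id_i^\top,\qquad b_t=b_i+z_i(\delta_i+d_i^\top\theta_i).$$
>
> **Step 3:** If check $k$ ends at time $t$ with output $\tilde\theta_k$, let $B$ be the closed ball of radius $1/k$ about $\tilde\theta_k$.
>
> **Step 4:** Put $\hat\theta_t=A_t^{-1}b_t$, or $0$ if $A_t$ is singular. Let $\theta_t$ be the projection of $\hat\theta_t$ onto $B$. Compute the instrument $z_t$.

Figure 2: On-policy LSPI with one transition per policy

**Instruments.** The *plain* instrument is $z_t=\nabla V_{\theta_t}(y_t)$. In the linear case this is the choice of Ma & Powell.

For the *efficient* instrument, fix partitions $\mathcal P_j$ of $\mathcal Y$ into at most $j$ Borel cells, with largest diameter tending to zero. During stage $j\ge1$, that is for $2^j\le t<2^{j+1}$, the first $j^2$ visits of $y_t$ to each cell of $\mathcal P_j$ are training visits. On these visits, and at $t=1$, put $z_t=0$. On later visits put

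$$z_t=\bar d\,\big/\,\big(\overline{\delta^2}+1/j\big),$$

where the bars are the averages of $d_i$ and $\delta_i^2$ over that cell's training visits.

**Checks.** The checks keep the estimates away from spurious fixed points. Check $k$ uses a $k^{-2}$-net $\Theta_k\subset\Theta$ with $O(k^{2F})$ points. For each pair $(\theta,\theta')\in\Theta_k^2$ it makes a *run* of $n=k^5$ consecutive periods, numbered here $1,\dots,n$.

During the run it takes whichever of $\pi_\theta(x_t)$ and $\pi_{\theta'}(x_t)$ gives the larger value of $w_t=|V_\theta(y_t)-V_{\theta'}(y_t)|$. Let $s_t$ be the sign of $V_\theta(y_t)-V_{\theta'}(y_t)$, and define

$$\rho(\eta)=\frac1n\sum_{t<n}s_t\big(J_\eta(x_{t+1})-V_\eta(y_t)\big).$$

The score of $\eta\in\Theta_k$ is the largest $|\rho(\eta)|$ over the runs in which $\eta$ takes part. The output $\tilde\theta_k$ is a point of least score.

Checks do not overlap. Check $k$ starts at a deterministic time $\tau_k$ with $\log\tau_k\ge k\ell_k$, where $\ell_k$ is the total length of checks $1,\dots,k$. Hence only $o(\log T)$ of the first $T$ periods belong to checks.

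## 4 Almost sure convergence and convergence in the mean

We first turn assumption 3 into a separation property and then show that the checks locate $\theta^*$.

**Lemma 4.1 (Separation)** *Let assumptions 1–3 hold. Let $m_k$ be probability measures on $\mathcal Z$ whose weak limit points are all optimal steady states. If $\eta_k\in\Theta$, $\eta_k'\to\theta^*$ and $\eta_k\ne\eta_k'$, then*

$$\liminf_k\frac{\int|V_{\eta_k}-V_{\eta_k'}|\,dm_k}{|\eta_k-\eta_k'|}>0.$$

**Proof:** Suppose that the ratio tends to zero along a subsequence. We may assume that $m_k\to m$, $\eta_k\to\eta$ and $(\eta_k-\eta_k')/|\eta_k-\eta_k'|\to a$. Then $\int|V_\eta-V^*|\,dm=0$, so $\eta=\theta^*$. Hence $(V_{\eta_k}-V_{\eta_k'})/|\eta_k-\eta_k'|\to a^\top\phi$ uniformly. This gives $\int|a^\top\phi|\,dm=0$ with $|a|=1$, contradicting assumption 3. ∎

**Lemma 4.2 (Accuracy of the checks)** *Under assumptions 1–3, $|\tilde\theta_k-\theta^*|=O(k^{-2})$ almost surely.*

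**Proof:** By (1), $n\rho(\theta^*)$ is a sum of bounded martingale differences. Check $k$ has $O(k^{4F})$ runs. Fix a continuous $W$. By (M2) and the Borel–Cantelli lemma, for all large $k$ every run of check $k$ satisfies

$$|\rho(\theta^*)|\le k^{-2},\qquad\Big|\frac1n\sum_{t<n}\big(W(x_{t+1})-PW(y_t)\big)\Big|\le k^{-2}.\tag{6}$$

Apply this to a countable dense set of functions $W$. It follows that, however one run is picked from each check, the empirical laws of $(x_t,u_t)$ on those runs have only steady states as limit points.

Let $\theta_k'$ be a point of $\Theta_k$ nearest to $\theta^*$. Its score is $O(k^{-2})$ by (6), and therefore so is the score of $\tilde\theta_k$. Consider the run of the pair $(\theta,\theta')=(\tilde\theta_k,\theta_k')$, with empirical law $m_k$. Comparing the two maximizations at their maximizers gives $|J_\theta(x_t)-J_{\theta'}(x_t)|\le\gamma w_t$. Hence

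$$\rho(\theta')-\rho(\theta)\ge\frac1n\sum_{t<n}(w_t-\gamma w_{t+1})\ge(1-\gamma)\int|V_\theta-V_{\theta'}|\,dm_k-\frac Kn.$$

So the last integral is $O(k^{-2})$.

Each decision of the run is greedy for $\theta$ or for $\theta'$, so $g_{\theta'}(x_t,u_t)\le2w_t$. Thus $g_t\le2w_t+Kk^{-2}$ and $\int g\,dm_k\to0$. The limit points of $m_k$ are therefore optimal steady states. Lemma 4.1 gives $|\tilde\theta_k-\theta_k'|=O(k^{-2})$. ∎

**Theorem 1 (Convergence)** *Under assumptions 1–3, with either instrument, $\theta_t\to\theta^*$ and $R_T=o(T)$ almost surely. Both $V_{\theta_t}$ and the value function of $\pi_{\theta_t}$ converge to $V^*$ in the supremum norm, almost surely and in every $L^p$, $p<\infty$.*

**Proof:** Between the ends of checks $k$ and $k+1$ we have $|\theta_t-\tilde\theta_k|\le1/k$. So lemma 4.2 gives $\theta_t\to\theta^*$. Since $g_\theta(x,\pi_\theta(x))=0$, we have $g(x,\pi_\theta(x))\le K|\theta-\theta^*|$ for all $x$. This gives $R_T=o(T)$ and, by (4), the convergence of the policy values. The $\theta_t$ stay in a fixed bounded set, so bounded convergence gives the $L^p$ statements. ∎

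We now compare hypotheses. In our notation, Ma & Powell require assumption 1, continuous basis functions $\phi$, and the following for *every* stationary deterministic policy $\pi$:

**(MP)** The post-decision value function is $V^\pi=\phi^\top\theta^\pi$. The post-decision chain is positive Harris, and the components of $\phi$ are linearly independent under its invariant law.

The next result shows that these conditions imply ours, and that they make the net unnecessary.

**Proposition 1** *The hypotheses of Ma & Powell imply assumptions 1–3. Under them, lemma 4.2 remains true if check $k$ is replaced by one iteration of their algorithm: follow $\pi_k=\pi_{\tilde\theta_{k-1}}$ for $n=k^5$ periods, solve the regression with instrument $\phi$ on these periods alone, and project onto $\Theta$. Here $\tilde\theta_0\in\Theta$ is arbitrary, and $\tilde\theta_k=0$ if the regression is singular.*

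**Proof:** Assumption 2 follows by applying (MP) to an optimal policy.

We show that $\int\phi\phi^\top dm$ is nonsingular for every steady state $m$. Suppose that $a^\top\phi=0$ $m$-almost everywhere with $a\ne0$. Disintegrate $m$ into an initial law and a randomized stationary policy. Every pair $(x_t,u_t)$ then has law $m$. So the problem of minimizing $\mathbb E\sum_t\gamma^t(a^\top\phi(y_t))^2$ has value zero at some state, and by assumption 1 a stationary deterministic policy attains it. The law of large numbers for positive Harris chains holds from every initial state. Hence $a^\top\phi=0$ almost everywhere under that policy's invariant law, contradicting (MP).

Let $\hat A=\frac1n\sum_{t<n}\phi(y_t)(\phi(y_t)-\gamma\phi(y_{t+1}))^\top$ be the matrix of the modified check. By Cauchy–Schwarz,

$$a^\top\hat Aa\ge\frac{1-\gamma}n\sum_{t\le n}(a^\top\phi(y_t))^2-\frac Kn|a|^2.$$

As in (6), the empirical laws have only steady states as limit points. Hence $\|\hat A^{-1}\|=O(1)$ for large $k$. The regression residuals at $\theta^{\pi_k}$ are bounded martingale differences, so (M2) gives $\epsilon_k:=\|V_{\tilde\theta_k}-V^{\pi_k}\|_\infty=O(k^{-2})$.

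The rest is the standard argument of Bertsekas & Tsitsiklis (1996). Let $\mathcal T$ and $\mathcal T_\pi$ be the post-decision Bellman operators. Then

$$\mathcal T_{\pi_{k+1}}V^{\pi_k}\ge\mathcal TV^{\pi_k}-2\gamma\epsilon_k\ge V^{\pi_k}-2\gamma\epsilon_k.$$

Iterating gives $V^{\pi_{k+1}}\ge V^{\pi_k}-2\gamma\epsilon_k/(1-\gamma)$. Applying $\mathcal T_{\pi_{k+1}}$ once more gives $V^{\pi_{k+1}}\ge\mathcal TV^{\pi_k}-2\gamma\epsilon_k/(1-\gamma)$. Therefore

$$\|V^{\pi_{k+1}}-V^*\|_\infty\le\gamma\|V^{\pi_k}-V^*\|_\infty+O(k^{-2}).$$

It follows that $\|V_{\tilde\theta_k}-V^*\|_\infty=O(k^{-2})$, and linear independence gives the claim. ∎

The later sections use the checks only through lemma 4.2 and their schedule, so they apply to both versions.

## 5 Exact rate of convergence

The decisions come from a changing policy, so ergodic theorems for a fixed chain do not apply. The next two lemmas replace them. For a Borel decision rule $\pi$, define

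$$P^\pi h(y)=\int h(S(x,\pi(x)))\,P(dx|y),\qquad L^\pi(y,\theta)=\int g_\theta(x,\pi(x))\,P(dx|y).$$

Write $P^*=P^{\pi_{\theta^*}}$, so that $D=\phi-\gamma P^*\phi$. The expected loss of a greedy decision is $\Gamma(y,\theta)=L^{\pi_\theta}(y,\theta^*)$.

**Lemma 5.1** *Let assumptions 1 and 2 hold, and let $\theta^*$ be regular.*

*(a) If $h$ is continuous, so is $P^*h$. For each $\epsilon>0$ there is $K$ such that $|P^\pi h(y)-P^*h(y)|\le\epsilon+KL^\pi(y,\theta^*)$ for all $\pi$ and $y$.*

*(b) As $\theta\to\theta^*$, $P^{\pi_\theta}h\to P^*h$ uniformly, and $\sup_y\Gamma(y,\theta)=o(|\theta-\theta^*|)$.*

**Proof:** (a) Suppose that $y_n\to y$ and $L^{\pi_n}(y_n,\theta^*)\to0$. Consider the laws of $(x,\pi_n(x))$ under $P(\cdot|y_n)$. Every limit point has $x$-marginal $P(\cdot|y)$ and is concentrated on $\{g=0\}$. Since there are no ties, $P^{\pi_n}h(y_n)\to P^*h(y)$.

Taking $\pi_n=\pi_{\theta^*}$ proves continuity. If the inequality failed with $K=n$ at $(\pi_n,y_n)$, then $L^{\pi_n}(y_n,\theta^*)\le2\|h\|_\infty/n$. A subsequence along which $y_n$ converges would contradict the limit just proved.

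(b) The first claim follows from (a) and $\Gamma\le K|\theta-\theta^*|$. The definitions give

$$\Gamma(\cdot,\theta)+L^{\pi_{\theta^*}}(\cdot,\theta)=\gamma(P^{\pi_\theta}-P^*)(V_\theta-V^*).$$

Both terms on the left are nonnegative. The right side is $\gamma(\theta-\theta^*)^\top(P^{\pi_\theta}\phi-P^*\phi)+O(|\theta-\theta^*|^2)$, which is $o(|\theta-\theta^*|)$ uniformly. ∎

**Lemma 5.2 (Law of large numbers for controls with small regret)** *Under the hypotheses of lemma 5.1, $P^*$ has a unique invariant law $\mu$, and $\mu$ is the $y$-marginal of every optimal steady state. For continuous $f$ and $\epsilon>0$ there are $K\ge0$ and a continuous $W$ such that*

$$f(y)-\mu(f)\le\epsilon+Kg(x,u)+W(x)-PW(y)\quad\text{on }\mathcal Z.\tag{7}$$

*For every control, almost surely on $\{R_T=o(T)\}$, the empirical law of $(y_t,x_{t+1})$ converges weakly to $\mu(dy)P(dx|y)$.*

**Proof:** Optimal steady states exist, as limit points of empirical laws under $\pi_{\theta^*}$. Let $m$ be one, with $y$-marginal $\nu$. Its $x$-marginal is $\nu P$, which gives ties probability zero. Thus $y=S(x,\pi_{\theta^*}(x))$ $m$-almost everywhere, and $\nu$ is invariant for $P^*$. Irreducibility gives uniqueness.

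As $K\ge0$ and $W$ vary, the functions $f-\mu(f)-\epsilon-Kg-W+PW$ form a convex subset of $C(\mathcal Z)$. If (7) fails, this set misses the open cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $m$ then gives every member of the set a nonnegative integral. Varying $K$ and $W$ shows that $m$ is an optimal steady state. Taking $K=0$ and $W=0$ gives $\int f\,dm\ge\mu(f)+\epsilon$, a contradiction.

Now sum (7) along the trajectory. The sum of $W(x_t)-PW(y_t)$ is a bounded term plus a martingale, and is $o(T)$ by (M2). Using $\pm f$ gives $\frac1T\sum_{t\le T}f(y_t)\to\mu(f)$ on $\{R_T=o(T)\}$. For a continuous function of $(y_t,x_{t+1})$, (M2) lets us replace it by its conditional mean, which is continuous in $y_t$. A countable dense set of such functions completes the proof. ∎

Put $z=\phi$ for the plain instrument and $z=D/\sigma^2$ for the efficient one. Define

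$$A=\mu(zD^\top),\qquad\Sigma=A^{-1}\mu(\sigma^2zz^\top)A^{-\top}.$$

For the efficient instrument, $A=\mathcal I$ and $\Sigma=\mathcal I^{-1}$.

**Lemma 5.3 (Limit of the correlation matrix)** *Under assumptions 1–4, $A$ and $\Sigma$ are nonsingular. Almost surely,*

$$\limsup_t|z_t|\le\|z\|_\infty,\qquad\frac1T\sum_{t\le T}|z_t-z(y_t)|\to0,\qquad A_t/t\to A.$$

**Proof:** Since $\mu$ is invariant, $P^*$ has norm at most one on $L^2(\mu)$. Hence, for $a\ne0$,

$$\mu\big((a^\top\phi)(a^\top D)\big)\ge(1-\gamma)\mu\big((a^\top\phi)^2\big)>0.$$

So $\mu(\phi D^\top)$ is nonsingular and $a^\top D$ is not $\mu$-almost everywhere zero. As $\sigma^2$ is continuous and positive, the first claim follows for both instruments.

The variables $d_i$ and $\delta_i$ are bounded by a constant. If $i+1$ is not a check period, then $\delta_i=J_{\theta_i}(x_{i+1})-V_{\theta_i}(y_i)$. Along such $i$, theorem 1 and lemma 5.1 give

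$$\mathbb E_id_i-D(y_i)\to0,\qquad\mathbb E_i\delta_i^2-\sigma^2(y_i)\to0.\tag{8}$$

For the plain instrument, the claims about $z_t$ follow from theorem 1. For the efficient one, fix a cell in stage $j$. Its training visits occur at stopping times. The centered values of $d_i$ and $\delta_i^2$ at these visits therefore form martingales with at most $j^2$ bounded increments. By (M2), their sums exceed $j^{7/4}$ in norm with probability at most $Ke^{-j^{3/2}/K}$, which is summable over cells and stages.

Only $o(j)$ periods of stage $j$ belong to checks. So (8) and the uniform continuity of $D$ and $\sigma^2$ give $z_t-z(y_t)\to0$ along the non-training visits. There are $O(\log^4T)$ training visits up to time $T$, and the claims about $z_t$ follow.

Put $z_i'=z_i\mathbf 1\{|z_i|\le\|z\|_\infty+1\}$, which equals $z_i$ for all large $i$. By (M2), $\sum_{i<t}z_i'(d_i-\mathbb E_id_i)^\top=o(t)$. Then (8) and lemma 5.2 give $A_t/t\to A$. ∎

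**Theorem 2 (Exact rate of convergence)** *Under assumptions 1–4, almost surely $\theta_t=\hat\theta_t$ for all large $t$. Moreover $\sqrt t(\theta_t-\theta^*)\Rightarrow N(0,\Sigma)$, and*

$$\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\;\|V_{\theta_t}-V^*\|_\infty=\max_y\sqrt{\phi(y)^\top\Sigma\,\phi(y)}\quad\text{almost surely.}$$

*The regret satisfies $R_T/\sqrt T\to0$ in probability.*

**Proof:** Let $\Delta_t=\theta_t-\theta^*$ and $\xi_i=J^*(x_{i+1})-V^*(y_i)$. Then $\mathbb E_i\xi_i=0$ and $\mathbb E_i\xi_i^2=\sigma^2(y_i)$. Whatever decision is taken at time $i+1$,

$$C(x_{i+1},u_{i+1})+\gamma V^*(y_{i+1})-V^*(y_i)=\xi_i-g_{i+1}.$$

By Taylor's formula, the left side equals $\delta_i+d_i^\top\Delta_i+O(|\Delta_i|^2)$. Hence

$$A_t(\hat\theta_t-\theta^*)=\sum_{i<t}z_i\big(\xi_i-g_{i+1}+O(|\Delta_i|^2)\big)\tag{9}$$

whenever $A_t$ is nonsingular. Define

$$M_t=\sum_{i<t}z_i'\xi_i,\qquad Y_t=\sum_{i<t}\big(\Gamma(y_i,\theta_i)+|\Delta_i|^2\big).$$

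Outside the checks, $\mathbb E_ig_{i+1}=\Gamma(y_i,\theta_i)$. So (5) gives

$$R_T=(1+o(1))\sum_{i<T}\Gamma(y_i,\theta_i)+o(\log T).\tag{10}$$

Combining (9), (10) and lemma 5.3,

$$\hat\theta_t-\theta^*=(A^{-1}+o(1))\,\frac{M_t+O(Y_t+\log t)}t.\tag{11}$$

By lemma 4.2, $\theta^*\in B$ eventually, and then $|\Delta_t|\le|\hat\theta_t-\theta^*|$. Also $Y_{t+1}-Y_t=o(|\Delta_t|)$, by lemma 5.1(b). For each $\epsilon\in(0,1/4]$ and all large $t$, therefore,

$$Y_{t+1}\le\Big(1+\frac1{4t}\Big)Y_t+\epsilon\,\frac{|M_t|+\log t}t.$$

Since $\prod_{i=t+1}^{T-1}(1+\frac1{4i})\le(T/t)^{1/4}$, we obtain

$$Y_T\le O(T^{1/4})+\epsilon\,T^{1/4}\sum_{t<T}|M_t|\,t^{-5/4}.$$

The coefficient of $\epsilon$ does not depend on $\epsilon$. It is $O(\sqrt{T\log\log T})$ almost surely by (M2), and its expectation is at most $K\sqrt T$. As $\epsilon$ is arbitrary,

$$Y_T=o(\sqrt{T\log\log T})\ \text{almost surely},\qquad Y_T/\sqrt T\to0\ \text{in probability.}\tag{12}$$

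The claim about regret follows from (10).

By (11) and (12), $|\hat\theta_t-\theta^*|=O(t^{-1/3})$. If $k$ is the last completed check, then $k\le\log t$, and $B$ eventually contains the ball of radius $1/(2k)$ about $\theta^*$. So the projection is eventually inactive.

By lemmas 5.2 and 5.3, the conditional covariances of the increments of $A^{-1}M_t$ have averages converging to $\Sigma$. Apply (M3) to $a^\top A^{-1}M_t$ for $a\ne0$. With (11) and (12), this gives the central limit theorem and

$$\limsup_t\sqrt{t/(2\log\log t)}\,|a^\top\Delta_t|=\sqrt{a^\top\Sigma a}.$$

Finally, $V_{\theta_t}-V^*=\phi^\top\Delta_t+O(|\Delta_t|^2)$ uniformly. Letting $a$ range over finer and finer finite nets of $\phi(\mathcal Y)$ gives the stated limit. ∎

## 6 A logarithm law for the regret

Under assumption 5, $L^\pi(y,\cdot)$ is twice differentiable on $\mathcal N$, with

$$\nabla^2L^\pi(y,\theta)=\nabla^2PJ_\theta(y)-\gamma P^\pi\nabla^2V_\theta(y).\tag{13}$$

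Fix a closed ball $B'\subset\mathcal N\cap\Theta$ about $\theta^*$. The gradient and Hessian of $L^\pi(y,\cdot)$ are bounded on $B'$, uniformly in $\pi$ and $y$. The *curvature* is

$$G(y)=\nabla^2L^{\pi_{\theta^*}}(y,\theta^*).$$

It is continuous by lemma 5.1. It is positive semidefinite because $\theta^*$ minimizes $L^{\pi_{\theta^*}}(y,\cdot)$.

**Lemma 6.1** *Let assumptions 1–5 hold. For each $\epsilon>0$ there are $r>0$ and $K_\epsilon$ such that*

$$\|\nabla^2L^\pi(y,\theta)-G(y)\|\le\epsilon+K_\epsilon L^\pi(y,\theta')\tag{14}$$

*for all $\pi$, all $y$, and all $\theta,\theta'$ within distance $r$ of $\theta^*$. Consequently, uniformly in $y$,*

$$\Gamma(y,\theta^*+\Delta)=\tfrac12\Delta^\top G(y)\Delta+o(|\Delta|^2).$$

**Proof:** Apply lemma 5.1(a) to the entries of $\nabla^2V_{\theta^*}$ in (13). This gives

$$\|\nabla^2L^\pi(y,\theta^*)-G(y)\|\le\epsilon/3+K_\epsilon L^\pi(y,\theta^*).$$

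For small $r$, replacing $\theta^*$ by $\theta$ on the left and by $\theta'$ on the right costs at most $\epsilon/3$ each, uniformly in $\pi$ and $y$. This proves (14).

Now take $\theta'=\theta^*+\Delta$ and $\pi=\pi_{\theta'}$. The nonnegative function $L^\pi(y,\cdot)$ vanishes at $\theta'$, and hence so does its gradient. Taylor's formula about $\theta'$, together with (14), gives the expansion. ∎

**Lemma 6.2 (Weighted quadratic strong law)** *Take the hypotheses of lemma 5.1 and any control. Let $M_t=\sum_{i<t}\zeta_i$ be a vector martingale with uniformly bounded increments, and let $Q(y)$ be a continuous matrix function. Consider the event on which $R_T=O(\sqrt T)$, the averages $\frac1T\sum_{t<T}\mathbb E_t\zeta_t\zeta_t^\top$ converge to $\Omega$, and*

$$e_t=M_t/t+o(|M_t|/t+t^{-1/2}).$$

*Almost surely on this event,*

$$\frac1{\log T}\sum_{t\le T}e_t^\top Q(y_t)e_t\to\operatorname{tr}(\mu(Q)\Omega).$$

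**Proof:** Suppose first that $e_t=M_t/t$. By polarization we may take $M_t$ and $Q$ to be scalar. Put $q_t=M_t^2/t^2$, and sum the identity

$$\frac{M_{t+1}^2}{t+1}-\frac{M_t^2}t=-\frac{M_t^2}{t(t+1)}+\frac{2M_t\zeta_t}{t+1}+\frac{\zeta_t^2}{t+1}.$$

The left side sums to $O(\log\log T)$, by (M2). The three terms on the right sum respectively to

$$-\sum q_t+O(1),\qquad o\Big(\sum q_t\Big)+O(1),\qquad(\Omega+o(1))\log T.$$

The first uses (M2), the second (M1), and the third (M1) and summation by parts. Hence $\sum_{t\le T}q_t=(\Omega+o(1))\log T$.

Multiply (7), with $f=\pm Q$, by $q_t$ and sum:

$$\begin{aligned}\pm\sum q_t\big(Q(y_t)-\mu(Q)\big)\le{}&\epsilon\sum q_t+K\sum q_tg_t+\sum q_t\big(W(x_t)-W(x_{t+1})\big)\\&+\sum q_t\big(W(x_{t+1})-PW(y_t)\big).\end{aligned}$$

By (M2), $q_t=O(t^{-3/4})$ and $|q_{t+1}-q_t|=O(t^{-5/4})$. The last three sums are therefore bounded: the first because $R_T=O(\sqrt T)$, the second by summation by parts, and the third by (M1). Since $\epsilon$ is arbitrary, the claim holds for $e_t=M_t/t$.

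In general, $\sum_{t\le T}|e_t-M_t/t|^2=o(\log T)$ by what we have proved. Cauchy–Schwarz completes the argument. ∎

**Theorem 3 (Logarithm law)** *Under assumptions 1–5,*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=\tfrac12\operatorname{tr}(\mu(G)\Sigma)\quad\text{almost surely.}$$

*With the efficient instrument, the limit is the constant $c^*$ of (3).*

**Proof:** Theorem 2 gives $|\Delta_t|^2=O(t^{-1}\log\log t)$. By lemma 6.1 and (10), $Y_T$ and $R_T$ are $O(\log^2T)$. Then (11) shows that lemma 6.2 applies to the martingale $A^{-1}M_t$, with $e_t=\Delta_t$ and $\Omega=\Sigma$.

Taking $Q=I$ shows that the remainders in lemma 6.1 sum to $o(\log T)$. Taking $Q=G$ and using (10) gives the result. ∎

**Example.** Let $\mathcal X=[-1,1]$ and $\mathcal U=\mathcal Y=[-2,2]$, with

$$S(x,u)=u,\qquad C(x,u)=x-\tfrac12(u-x)^2,\qquad V_\theta(y)=\theta y.$$

Let $P(\cdot|y)$ be uniform on $[-\kappa(y),\kappa(y)]$, where $\kappa$ is continuous with values in $(0,1]$. For $|\theta|<1$,

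$$\pi_\theta(x)=x+\gamma\theta,\qquad J_\theta(x)=(1+\gamma\theta)x+\gamma^2\theta^2/2.$$

Assumptions 1–5 hold with $\theta^*=0$, $D(y)=y$, $\sigma^2=\kappa^2/3$ and $G=\gamma^2$. For $0<|\theta|<1$, the value function of $\pi_\theta$ is a nonzero constant, so (MP) fails. The regret constants of the efficient and plain instruments are

$$\frac{\gamma^2}{6\mu(y^2/\kappa^2)}\qquad\text{and}\qquad\frac{\gamma^2\mu(y^2\kappa^2)}{6\mu(y^2)^2}.$$

Take $\kappa=1$ for $|y|\le1/2$ and $\kappa=\eta$ for $|y|\ge3/4$. Then $\mu([-1/2,1/2])\ge1/2$, so $\mu$ has density at least $1/4$ on $[-1,1]$. The second constant exceeds the first by a factor of at least $\eta^{-2}/K$. The plain instrument can thus be arbitrarily far from optimal.

## 7 Optimality of the constants

No lower bound can hold at each single problem, because the control that always uses $\pi_{\theta^*}$ has zero regret under $P$. We therefore embed $P$ in a family that preserves our assumptions and prove a bound for almost every member. Assumptions 1–5 hold throughout this section.

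Let $B_r\subset B'$ be the closed ball of radius $r$ about $\theta^*$, and put $\xi(y,x)=J^*(x)-V^*(y)$. For $\vartheta\in B_r$ define

$$\lambda_\vartheta(y)=\frac{V_\vartheta(y)-PJ_\vartheta(y)}{\int\xi(y,x)J_\vartheta(x)P(dx|y)},\qquad p_\vartheta=1+\lambda_\vartheta\xi,\qquad P_\vartheta(dx|y)=p_\vartheta(y,x)P(dx|y).$$

**Lemma 7.1 (A least favorable family)** *For small $r$, every $P_\vartheta$ satisfies assumptions 1–5 with $\vartheta$ in place of $\theta^*$. The density $p_\vartheta$ has two jointly continuous derivatives in $\vartheta$, with*

$$p_{\theta^*}=1,\qquad\nabla p_{\theta^*}=D\xi/\sigma^2.$$

*The optimal invariant law $\mu_\vartheta$ of $P_\vartheta$ converges weakly to $\mu$ as $\vartheta\to\theta^*$.*

**Proof:** At $\theta^*$, the numerator of $\lambda_\vartheta$ is zero and the denominator is $\sigma^2$. Both are smooth by assumption 5. So for small $r$, $p_\vartheta$ is smooth and lies in $[1/2,3/2]$. Since $\int\xi\,dP=0$, $P_\vartheta$ is a probability kernel, and it satisfies assumption 1.

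The gradient of $L^{\pi_{\theta^*}}(y,\cdot)$ vanishes at $\theta^*$. Hence $\nabla PJ_{\theta^*}=\gamma P^*\phi$, which gives the formula for $\nabla p_{\theta^*}$.

By construction $P_\vartheta J_\vartheta=V_\vartheta$. So $V_\vartheta$ solves Bellman's equation for $P_\vartheta$, and assumption 2 holds. The measures $P_\vartheta(\cdot|y)$ and $P(\cdot|y)$ are equivalent, so the same parameters are regular for both. The conditional variance stays positive by continuity. Differentiability follows from

$$P_\vartheta(fJ_\theta)=P(fJ_\theta)+\lambda_\vartheta\big(P(fJ^*J_\theta)-V^*P(fJ_\theta)\big).$$

Thus assumptions 4 and 5 hold.

As $\vartheta\to\theta^*$, $g_\vartheta\to g$ and $P_\vartheta W\to PW$ uniformly. Limit points of optimal steady states of $P_\vartheta$ are therefore optimal steady states of $P$, and $\mu_\vartheta\to\mu$. This gives the first part of assumption 3 for small $r$. If the second part failed along a sequence $\vartheta\to\theta^*$, lemma 4.1 would be contradicted. ∎

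Under $P_\vartheta$ the regret is $R_T=\sum_{t\le T}g_\vartheta(x_t,u_t)$. Let $E$ be the event $\{R_T=O(\sqrt T)\}$. Define the log likelihood and the information matrix by

$$\Lambda_t(\theta)=\sum_{i<t}\log p_\theta(y_i,x_{i+1}),\qquad\mathcal I_\vartheta=\iint\nabla\log p_\vartheta\,(\nabla\log p_\vartheta)^\top P_\vartheta(dx|y)\,\mu_\vartheta(dy).$$

Lemma 7.1 gives $\mathcal I_\vartheta\to\mathcal I$ as $\vartheta\to\theta^*$.

Give $\vartheta$ the uniform prior on $B_r$. Under any control, the posterior density given $\mathcal F_t$ is proportional to $e^{\Lambda_t}$ on $B_r$. Let $\bar\vartheta_t$ be its mean and $v_t$ the trace of its covariance.

**Lemma 7.2** *Let $r$ be small, let $\vartheta$ be interior to $B_r$, and put $M_t=\nabla\Lambda_t(\vartheta)$. Under $P_\vartheta$ and any control, $M_t$ is a martingale with bounded increments. Almost surely on $E$, the averages of their conditional covariances converge to $\mathcal I_\vartheta$, and*

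$$v_t=O(1/t),\qquad\bar\vartheta_t-\vartheta=\mathcal I_\vartheta^{-1}M_t/t+o(|M_t|/t+t^{-1/2}).$$

**Proof:** We have $\int\nabla p_\vartheta\,dP=0$ and $\int\nabla^2p_\vartheta\,dP=0$. The first identity gives the martingale property.

Apply lemma 5.2 to the model $P_\vartheta$. On $E$ it gives the limit of the covariances. With equicontinuity, it also shows that, uniformly on $B_r$,

$$-\frac1t\nabla^2\Lambda_t(\theta)\to H_\vartheta(\theta):=-\iint\nabla^2\log p_\theta\;P_\vartheta(dx|y)\,\mu_\vartheta(dy).$$

The second identity gives $H_\vartheta(\vartheta)=\mathcal I_\vartheta$. Also $H_\vartheta(\theta)\to\mathcal I$ as $\theta,\vartheta\to\theta^*$. For small $r$ there is therefore $c>0$ such that $\nabla^2\Lambda_t\preceq-ctI$ on $B_r$ for all large $t$.

The maximizer $\check\theta_t$ of $\Lambda_t$ on $B_r$ satisfies $|\check\theta_t-\vartheta|\le2|M_t|/(ct)\to0$. It is thus eventually interior, and its first-order condition gives

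$$\check\theta_t-\vartheta=(\mathcal I_\vartheta^{-1}+o(1))M_t/t.$$

In the variable $h=\sqrt t(\theta-\check\theta_t)$, the function $e^{\Lambda_t(\theta)-\Lambda_t(\check\theta_t)}\mathbf 1_{B_r}(\theta)$ converges pointwise to $e^{-h^\top\mathcal I_\vartheta h/2}$. It is dominated by $e^{-c|h|^2/2}$. Hence the posterior mean of $h$ tends to zero and its covariance stays bounded. Both claims follow. ∎

**Theorem 4 (Almost sure lower bound)** *Let assumptions 1–5 hold, let $\epsilon_0>0$, and let $Q$ be a positive semidefinite matrix. For all sufficiently small $r$, the following is true for every control and all $\mathcal F_t$-measurable estimators $\theta_t'$, even if they are designed with knowledge of the family $(P_\vartheta)$.*

*For Lebesgue-almost every $\vartheta\in B_r$, almost surely under $P_\vartheta$ on $E$,*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c^*-\epsilon_0,$$

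$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}(\theta_t'-\vartheta)^\top Q(\theta_t'-\vartheta)\ge\operatorname{tr}(Q\mathcal I^{-1})-\epsilon_0.$$

*In particular, for these $\vartheta$, $\limsup R_T/\log T\ge c^*-\epsilon_0$ almost surely, without restriction to $E$.*

**Proof:** By Fubini's theorem it suffices to argue almost surely under the joint law of $\vartheta$ and the trajectory. Fix $\epsilon\in(0,1/2)$. Take $r$ at most half the radius of $B'$, and so small that lemmas 6.1, 7.1 and 7.2 apply, $p_\vartheta\ge1-\epsilon$, and $2K_\epsilon r^2\le\epsilon$. We divide the proof into three parts.

(a) *Expansion about the posterior mean.* Given $\mathcal F_t$, the control is a decision rule $u_{t+1}=\pi_t(x_{t+1})$. Put $L_t=L^{\pi_t}(y_t,\cdot)$. This function is computed with the base kernel $P$, so it is $\mathcal F_t$-measurable. Under $P_\vartheta$, the conditional mean of the next regret term is at least $(1-\epsilon)L_t(\vartheta)$.

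Let $a_t=\nabla L_t(\bar\vartheta_t)$ and $e_t=\vartheta-\bar\vartheta_t$. For a small enough constant $\eta>0$, the point $\bar\vartheta_t-\eta a_t$ lies in $B'$, and the bound on the Hessian gives

$$0\le L_t(\bar\vartheta_t-\eta a_t)\le L_t(\bar\vartheta_t)-\tfrac\eta2|a_t|^2.$$

Expand $L_t$ about $\bar\vartheta_t$, and use (14) with $\theta'=\vartheta$ and $|e_t|\le2r$. This yields

$$(1+\epsilon)L_t(\vartheta)\ge\tfrac\eta2|a_t|^2+a_t^\top e_t+\tfrac12e_t^\top\big(G(y_t)-\epsilon I\big)e_t.\tag{15}$$

(b) *The linear term.* Put $\alpha_t=\sum_{i\le t}a_i$ and $U_T=\sum_{t\le T}|a_t|^2$. Summation by parts gives

$$\sum_{t\le T}a_t^\top e_t=\alpha_T^\top e_T+N_T,\qquad N_T=\sum_{t<T}\alpha_t^\top(\bar\vartheta_{t+1}-\bar\vartheta_t).$$

Posterior means form a martingale under the joint law, so (M1) applies to $N_T$. Let $\Pi_t$ be the posterior at time $t$. With the densities evaluated at $(y_t,x_{t+1})$, Bayes' formula gives

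$$\bar\vartheta_{t+1}-\bar\vartheta_t=\frac{\int(\theta-\bar\vartheta_t)(p_\theta-p_{\bar\vartheta_t})\,\Pi_t(d\theta)}{\int p_\theta\,\Pi_t(d\theta)}.$$

Its norm is at most $Kv_t$. On $E$, lemma 7.2 and Hardy's inequality $\sum_{t\le T}|\alpha_t|^2/t^2\le4U_T$ therefore give

$$\langle N\rangle_T\le K\sum_{t<T}|\alpha_t|^2v_t^2=O(U_T).$$

Hence $N_T=o(U_T)+O(1)$.

Also $|\alpha_T|\le\sqrt{TU_T}$, and $|e_T|=O(\sqrt{T^{-1}\log\log T})$ by lemma 7.2 and (M2). Consequently, on $E$,

$$\begin{aligned}\sum_{t\le T}\Big(\tfrac\eta2|a_t|^2+a_t^\top e_t\Big)&\ge\tfrac\eta4U_T-O\big(\sqrt{U_T\log\log T}\big)-O(1)\\&\ge-O(\log\log T).\end{aligned}\tag{16}$$

(c) *The quadratic term.* Apply lemma 6.2 in the model $P_\vartheta$ to the martingale $-\mathcal I_\vartheta^{-1}M_t$. Together with (5), (15) and (16), it gives, on $E$,

$$\liminf_T\frac{R_T}{\log T}\ge\frac{1-\epsilon}{2(1+\epsilon)}\operatorname{tr}\Big[\big(\mu_\vartheta(G)-\epsilon I\big)\mathcal I_\vartheta^{-1}\Big].$$

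Choose $\epsilon$ and then $r$ small. The right side then exceeds $c^*-\epsilon_0$ for all $\vartheta\in B_r$.

For the estimators, take instead $L_t(\theta)=\frac12(\theta-\theta_t')^\top Q(\theta-\theta_t')$. Its second-order expansion is exact, and $|\nabla L_t|^2\le2\|Q\|L_t$. So (15) holds with $\epsilon=0$, with $Q$ in place of $G$, and with $\eta=1/(1+\|Q\|)$. Parts (b) and (c) give the lower bound $\operatorname{tr}(Q\mathcal I_\vartheta^{-1})$, which suffices for small $r$.

Finally, off $E$ we have $\limsup R_T/\log T=\infty$. ∎

**Remark:** The algorithm with the efficient instrument attains both bounds without knowing the family. Under $P$ the two limits are $c^*$ and $\operatorname{tr}(Q\mathcal I^{-1})$, by theorem 3 and lemma 6.2. The same results apply under each $P_\vartheta$. Their constants converge to these values as $\vartheta\to\theta^*$, because $\mu_\vartheta\to\mu$ and the functions $D$, $\sigma^2$ and $G$ of $P_\vartheta$ converge uniformly, by lemmas 5.1(b) and 7.1.

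## 8 Conclusion

On-policy LSPI, supplemented by rare checks, converges almost surely when only the optimal value function is representable and only optimal behavior identifies it. Under local regularity conditions, changing the policy after every transition costs nothing to first order. With the efficient instrument, the algorithm attains the best possible covariance and regret constant for this class of problems.

The results are asymptotic, and the regret law concerns sample paths rather than expectations. We do not bound the transient, and unless (MP) holds the checks use nets of size exponential in $F$. The lower bound does not exclude a smaller constant when more is known about $P$. Finite-time bounds with the same leading constant, and exact constants for nonparametric value functions, are natural next questions.
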